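# One public bit steers every agent in a strongly coupled continuous opinion and discrete action model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous opinion and discrete action (CODA) model of Couthures et al., in which all agents give a weight $\beta$ to the same binary pollution signal. For $\beta\le1/2$, no signal can break a unanimous action. For every $\beta>1/2$, we prove that a freely chosen signal controls the agents individually. On every graph with $N$ agents, and from almost every initial state, it produces any action profile and approximates any opinion vector in $[1-2\beta,1]^N\cup[-1,2\beta-1]^N$. No larger set of targets works for all graphs. When the initial opinions are positive and suitably separated, the signal does not depend on the graph, its length is polynomial in the inverse of the separation and of the accuracy, and no action changes before the last step. The autonomous model can generate such signals: a group whose emissions decide whether the threshold is crossed can steer agents with generic positive opinions to whom it has no link.

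## I. Introduction

In CODA models, agents hold continuous opinions but see only each other's binary actions. The idea is due to Martins [1]. Chowdhury et al. [2] gave it a consensus-like form and identified clusters whose action never changes. Couthures et al. [3] added a pollution level, which all agents observe through one bit and weight by $\beta\in[0,1]$. They gave a condition under which a cluster keeps its action whatever this signal does, and noted that it cannot hold when $\beta>1/2$. For that regime they studied populations with identical opinions, and found limit cycles and chaos in simulations.

Later work treats bifurcations in a smooth opinion–environment model [4], an exact preservation criterion for a variant with constant inertia and no external signal [5], and feedback control by broadcasting in a coevolutionary model [6]. We know of no earlier controllability result for the model of [3].

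This paper asks what can still be guaranteed for $\beta>1/2$ without knowledge of the signal. A strong constant signal clearly converts everybody. One might still expect a common signal to be unable to address individuals, so that agents with close opinions and the same neighbors act alike. We show that, from almost every initial state, no action profile can be ruled out.

Steering many copies of a system with one input is the subject of ensemble control. The closest result, by Agrachev and Sarychev [7], uses flows and real-valued controls. On a line, flows preserve the order of the points. It is also known that a few specially designed maps can approximate all others by composition [8], [9]. Here the maps are imposed by the model, and they are two cubic polynomials. Our proof borrows two ideas. Rescaled iterates of a parabolic map approximate a flow, as in Nakai [10]. Rescaling also extracts the identity and the square from a nonlinearity, as in the theory of narrow neural networks [11].

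Our contributions, all for $\beta>1/2$, are the following:

i) a signal of polynomial length that sends suitably separated groups of positive opinions close to arbitrary targets in $[1-2\beta,1]$, on all graphs at once (Theorem 1);

ii) the exact set of opinion vectors that can be approached on every graph from almost every initial state (Theorem 2);

iii) a realization of these signals in the autonomous model, when a disconnected group is pivotal for the pollution threshold (Theorem 3).

Section II recalls the model. Section III treats a freely chosen signal, and Section IV the signal generated by the pollution. Section V gives examples, including a lower bound on the steering time. Section VI concludes.

## II. Problem formulation and preliminaries

### Model description

The agents $\mathcal V=\{1,\dots,N\}$ interact on a fixed graph, directed or not. Agent $i$ has a nonempty set $\mathcal N_i$ of neighbors, an opinion $\theta_i(k)\in[-1,1]$ and an action $q_i(k)=\operatorname{sgn}\theta_i(k)$. At a zero opinion the previous action is kept. Given a signal $s(k)\in\{-1,1\}$, the opinions follow

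$$\theta_i(k+1)=\theta_i(k)+\big(1-\theta_i(k)^2\big)\big(f_i(k)-\theta_i(k)\big),\qquad f_i(k)=\frac{1-\beta}{|\mathcal N_i|}\sum_{j\in\mathcal N_i}q_j(k)+\beta s(k).\tag{1}$$

Thus $\theta_i(k+1)$ lies between $\theta_i(k)$ and $f_i(k)$.

In the autonomous model, agent $i$ emits $e_i(k)=e_{\max}$ if $q_i(k)=1$, and $e_i(k)=e_{\min}<e_{\max}$ otherwise. With $\gamma\in(0,1)$ and a threshold $\bar p$,

$$p(k+1)=\gamma p(k)+\sum_i e_i(k),\qquad s(k)=\operatorname{sgn}\big(\bar p-p(k)\big),\tag{2}$$

where a tie again keeps the previous value. In Section III we drop (2) and treat $s$ as exogenous, as in [3, Sec. III-A].

**Standing Assumption 1.** All initial opinions lie in $(-1,1)\setminus\{0\}$. Unless stated otherwise, $1/2<\beta\le1$, and we write $a=2\beta-1\in(0,1]$.

### Silent words

Suppose that all opinions are positive. Then, on every graph, the signals $+1$ and $-1$ apply to each opinion the maps

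$$P(x)=1-x^2(1-x)\qquad\text{and}\qquad M(x)=x^3+ax^2-a,$$

respectively. On $(0,1)$ we have $x<P(x)<1$. The only critical point of $P$ there is its minimum $P(2/3)=23/27$.

A *word* is a finite signal, and we identify it with the corresponding composition $W$ of $P$ and $M$. It is *silent* at $x\in(0,1)$ if all successive images of $x$ lie in $(0,1)$. If $W$ is silent at every $\theta_i(0)$, then no action changes and agent $i$ ends at $W(\theta_i(0))$, whatever the graph.

We fix an integer $L\ge1$. A word is *admissible* if each of its maximal constant runs has length at least $L$. This restriction is needed only in Section IV.

Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$, and the meaning of "small" and "large", depend only on $\beta$ and $L$. The letter $c$ denotes an absolute exponent, which may change from line to line.

## III. Analysis of the model under a free signal

We first show that silent words can apply affine maps and the square to very small intervals of opinions. We then show that these two operations suffice to sort the agents.

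### A. A coordinate for unanimous populations

Let $\lambda=M'(1)=3+2a$. The map $M$ is an increasing bijection from $[0,1]$ onto $[-a,1]$, and $M(x)<x$ on $[0,1)$. Its inverse $R$ is analytic near $[0,1]$, with $R'>0$ there, and $R^m\to1$ uniformly on $[-a,1]$.

Koenigs' theorem [12, Thm. 8.2] states that an analytic map is analytically conjugate to its linear part near a fixed point whose multiplier has modulus different from $0$ and $1$. It gives a real analytic $\Psi$ near $1$ with

$$\Psi(1)=0,\qquad\Psi'(1)=-1,\qquad\Psi\circ R=\Psi/\lambda .$$

The formula $\Psi=\lambda^m\Psi\circ R^m$ extends $\Psi$ analytically to a neighborhood of $[0,1]$, with $\Psi'<0$ on $[0,1]$.

We use the coordinate $y=Y(x)=\Psi(0)/\Psi(x)$. It maps $(0,1)$ increasingly onto $(1,\infty)$, with $Y'\gtrsim1$ and $Y(x)\asymp1/(1-x)$. In this coordinate $P$ and $M$ become

$$Q=Y\circ P\circ Y^{-1},\qquad S(y)=y/\lambda .$$

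A block $Q^n$ is always silent. A block $S^m$ is silent at $y$ exactly when $y/\lambda^m>1$.

Put $y_c=Y(2/3)$, $y_*=Y(3/4)$ and $y_1=Q^L(y_c)$. Every value of $Q$ is at least $Y(23/27)>y_*$, so $y_1>y_*$.

**Lemma 1.** *There are $\kappa,\kappa'>0$ such that the following hold.*

*(a) For $y\ge y_*$ we have $Q(y)-y\asymp1$ and $Q'(y)>0$. Moreover, uniformly in $n\ge0$, the function $\log(Q^n)'(y)$ and its derivative are $O(1/y)$.*

*(b) As $u\downarrow0$, $Q^L(1+u)=\kappa u^{-2}(1+O(u))$ and $(Q^L)'(1+u)=-2\kappa u^{-3}(1+O(u))$.*

*(c) As $u\to0$, $Q^L(y_c+u)=y_1+\kappa'u^2+O(|u|^3)$.*

*Proof.* We have $1-P(1-u)=u-2u^2+u^3$. In the analytic coordinate $v=1/Y$, the map $P$ therefore reads $v-2\Psi(0)v^2+O(v^3)$. Hence $Q$ has a convergent Laurent expansion $y+2\Psi(0)+O(1/y)$ at infinity.

On $[y_*,\infty)$ we also have $Q(y)>y$ and $Q'>0$. It follows that $Q(y)-y\asymp1$, $\log Q'=O(y^{-2})$ and $Q''/Q'=O(y^{-3})$ on this half-line. Since $Q^l(y)\asymp y+l$,

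$$\log (Q^n)'(y)=\sum_{l<n}\log Q'(Q^l(y))=O(1/y).$$

The derivative of this sum is $\sum_{l<n}(Q''/Q')(Q^l(y))\,(Q^l)'(y)=O(y^{-2})$. This proves (a).

Next, $1-P^L(x)=x^2+O(x^3)$ near $0$. So $1/Q^L(1+u)$ is analytic at $u=0$ with a zero of order exactly two, which gives (b). Part (c) follows from $P''(2/3)=2$ and $P'>0$ on $[23/27,1)$. ∎

### B. Transport of small intervals

The *distortion* of a map $W$ without critical points on an interval $J$ is $\sup_{x,y\in J}\log(W'(x)/W'(y))$. It is subadditive under composition. If it is $O(\delta)$ with $\delta$ small, then $W$ differs by $O(\delta|W(J)|)$ from the affine map with the same endpoint values.

The next lemma brings the opinions close to $0$ and reverses the signal just before an action changes. This magnifies their differences by an adjustable factor.

**Lemma 2.** *Let $\delta>0$ be small, and let $J=[y,y+\ell]$ with $y\ge y_*$ and $0<\ell=O(\delta y)$. Let $\sigma>0$ and $m\in\mathbb N$ satisfy*

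$$\max(1,\ell)=O(\delta\sigma),\qquad \lambda^m\ge\max(\sigma,y)/\delta .$$

*Then there is an admissible word of length $O(\lambda^m)$ that is silent and decreasing on $J$, with distortion $O(\delta)$. It maps $J$ onto $[\hat y,\hat y+\hat\ell]$, where*

$$\hat y=\kappa\lambda^{2m}\sigma^{-2}e^{O(\delta)},\qquad \hat\ell=2\kappa\lambda^{2m}\sigma^{-3}\ell\,e^{O(\delta+1/y)}.\tag{3}$$

*In particular, $\hat y\gtrsim\delta^{-2}$ and $\hat\ell=O(\delta\hat y)$.*

*Proof.* Let $n$ be the least integer with $Q^n(y)\ge\lambda^m+\sigma$. By Lemma 1(a), $n\asymp\lambda^m$. Both $n$ and $m$ exceed $L$, since $\delta$ is small.

By the same lemma, $Q^n$ has derivative $e^{O(1/y)}$ and distortion $O(\ell/y)=O(\delta)$ on $J$. Also $Q^n(J)\subset\lambda^m+\sigma+[0,O(1+\ell)]$. So every point of $S^mQ^n(J)$ has the form $1+u$, with

$$0<u=\sigma\lambda^{-m}(1+O(\delta))=O(\delta).$$

By Lemma 1(b), the word $Q^LS^mQ^n$ has all the stated properties. ∎

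**Definition 1.** A *$\delta$-window* is an interval $[y,y+\ell]$ with $1<y\le\delta^{-3}$ and $\delta^4\le\ell\le\delta y$.

**Proposition 1.** *Let $\delta$ be small, and let $J,J'$ be $\delta$-windows with $J\subset[y_*,\infty)$. Let $\varphi:J\to J'$ be an affine bijection. Then there is an admissible word $W$ of length at most $\delta^{-c}$, silent on $J$, such that $|W-\varphi|=O(\delta|J'|)$ on $J$.*

We say that $W$ *transports* $J$ to $J'$. The map $\varphi$ is taken increasing unless another one is specified.

*Proof.* *Step 1: magnification.* Write $J=[y,y+\ell]$. Apply Lemma 2 with $\sigma=\max(1,\ell)/\delta$ and the least $m$ such that

$$\lambda^m\ge\max(\sigma,y)/\delta,\qquad\lambda^{2m}\ge\sigma^3/(\delta\ell).$$

If $\varphi$ is decreasing, repeat this once on the image. By (3), we obtain an interval $[\tilde y,\tilde y+\tilde\ell]$ with $\tilde y\ge1/\delta$ and $1\le\tilde\ell=O(\delta\tilde y)$. The numbers $\lambda^m$, $\tilde y$ and $\tilde\ell$ are at most $\delta^{-c}$.

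*Step 2: length.* Write $J'=[y',y'+\ell']$. Choose $\sigma\in[\tilde\ell/(\lambda\delta),\tilde\ell/\delta]$ so that $2\kappa\tilde\ell/(\sigma^3\ell')=\lambda^h$ for some $h\in\mathbb Z$. Take the least $m$ such that, with $m'=2m+h$,

$$\lambda^m\ge\max(\sigma,\tilde y)/\delta,\qquad\lambda^{m'}\min(1,\ell')\ge1/\delta.$$

Apply Lemma 2 again. Using $\sigma\le\tilde\ell/\delta$ and $\ell'\le\delta y'$, we get

$$\hat\ell=\lambda^{m'}\ell'e^{O(\delta)},\qquad \hat y=\lambda^{m'}\frac{\ell'\sigma}{2\tilde\ell}\,e^{O(\delta)}\le\tfrac23\lambda^{m'}y'.$$

*Step 3: position.* Apply $Q^n$ with the least $n$ such that $Q^n(\hat y)\ge\lambda^{m'}y'$, and then apply $S^{m'}$. Both exponents exceed $L$, since $\lambda^{m'}\ge1/\delta$. The overshoot of $Q^n(\hat y)$ is $O(1)=O(\delta\lambda^{m'}\ell')$. The derivative of $Q^n$ is $1+O(\delta)$, since $\hat y\gtrsim\delta^{-2}$.

The final interval therefore has its left endpoint in $y'+[0,O(\delta\ell')]$ and has length $\ell'(1+O(\delta))$. As $y'>1$, the last block is silent.

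The whole word has distortion $O(\delta)$. It has the orientation of $\varphi$, because Lemma 2 was used twice if $\varphi$ is increasing and three times otherwise. Finally, $\lambda^{|h|}$, $\lambda^m$ and $\lambda^{m'}y'$ are at most $\delta^{-c}$, which bounds the length. ∎

### C. Sorting by affine maps and squaring

**Definition 2.** A *program of size $B$* is a list of at most $B$ instructions $g_1,g_2,\dots$. Each instruction is $t\mapsto t^2$, or $t\mapsto\alpha t+b$ with $1/B\le|\alpha|\le B$ and $|b|\le B$. An *execution* is a sequence $(x_l)$ with $|x_l-g_l(x_{l-1})|\le1/B$. The program *computes* $F:X\to\mathbb R$ with accuracy $\eta$ if every execution with $x_0\in X$ stays in $[-B,B]$ and ends within $\eta$ of $F(x_0)$.

Silent words can execute programs.

**Lemma 3.** *Let $B$ be large, and set $\delta=B^{-4}$, $\nu=B^{-7}$ and $H(t)=y_1+\nu t$. For every instruction $g$ of a program of size $B$, there is an admissible word $W$ of length at most $B^c$, silent on $H([-B,B])$, such that*

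$$|H^{-1}WH(t)-g(t)|\le1/B\qquad\text{for }|t|\le B.$$

*Proof.* If $g$ is affine, transport $H([-B,B])$ to $H(g([-B,B]))$ with $\varphi=HgH^{-1}$. Both intervals are $\delta$-windows close to $y_1$. The error in the variable $t$ is $O(\delta B^2)=O(B^{-2})$.

If $g(t)=t^2$, first transport $H([-B,B])$ to $y_c+\nu[-B,B]$. This sends $H(t)$ to $y_c+\nu(t+O(B^{-3}))$. By Lemma 1(c), $Q^L$ sends that point to $y_1+\kappa'\nu^2(t^2+O(B^{-2}))$. Now transport the $\delta$-window $y_1+\kappa'\nu^2[-1,2B^2]$ to $H([-1,2B^2])$. The total error is again $O(B^{-2})$. ∎

Consider a family of maps, each with a parameter $D\ge2$. We call it *cheap* if each member can be computed with any accuracy $\eta\in(0,1]$ by a program of size $(D/\eta)^c$.

Sizes add when programs are concatenated. Suppose that $F$ and $G$ are computed with accuracies $\eta$ and $\eta'$, that $G$ is $\Lambda$-Lipschitz, and that its domain contains the closed $\eta$-neighborhood of the range of $F$. Then the concatenation computes $G\circ F$ with accuracy $\Lambda\eta+\eta'$.

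So a composition of a bounded number of cheap maps is cheap, provided that the parameters, the Lipschitz constants and the inverse margins between ranges and domains are at most $D^c$. For example, $t-t^2=\frac14-(t-\frac12)^2$ is cheap on $[-D,D]$.

**Lemma 4.** *The following maps are cheap:*

1. *$1/t$ on $[1/D,D]$;*
2. *$t+\alpha/t$ on $[1/D,D]$, for $1/D\le\alpha\le D$;*
3. *$\max(t,0)$ on $[-1,1]$.*

*Proof.* 1) After rescaling and replacing $D$ by a power of itself, we may assume $t\in[2,D]$. Set

$$n=\lceil6D^3/\eta\rceil,\qquad x_0=\frac{t-1}n,\qquad x_l=\frac{x_0}{1+lx_0}.$$

Then $1/(2n)\le x_l\le D/n$ for $l\le n$, and $1-nx_n=1/t$. The map $g(x)=x-x^2$ is $1$-Lipschitz on $[0,1]$, and $|g(x_l)-x_{l+1}|\le x_l^3\le D^3/n^3$.

Compute $x_0$, apply $g$ exactly $n$ times, and apply $x\mapsto1-nx$, each with accuracy $n^{-3}$. By induction, the error on $x_l$ is at most $(2l+1)D^3/n^3\le1/(2n)$, so the computed values remain in $[0,1]$. The final error is at most $3D^3/n+n^{-3}\le\eta$.

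2) With $w=1/(1+t/\sqrt\alpha)$, we have

$$t+\frac\alpha t=\sqrt\alpha\Big(\frac1{w-w^2}-2\Big),\qquad w-w^2\ge\frac1{4D^{3/2}} .$$

This is a bounded composition of cheap maps.

3) Let $n=\lceil5/\eta^2\rceil$, $\omega=1/n$ and

$$g(x)=\frac{x^2}{x+\omega}=(x+\omega)+\frac{\omega^2}{x+\omega}-2\omega .$$

On $[-\omega/4,3]$ this map is $1$-Lipschitz. By 2), it can be computed there with accuracy $n^{-3}$ and size $n^c$.

For $x\ge0$ we have $\max(x-\omega,0)\le g(x)\le x$. For $x\ge\sqrt\omega$ we also have $g(x)\le x-\omega(1-\sqrt\omega)$. Hence

$$\max(t,0)\le g^n(t+1)\le\max(t,0)+\sqrt\omega .$$

The computation errors add up to at most $(n+1)n^{-3}\le\omega/4$, so the computed values stay in the domain. The total error is at most $\sqrt\omega+\omega/4\le\eta$. ∎

**Proposition 2.** *Let $0<\eta\le\rho\le1/6$. Let $E_1,\dots,E_r\subset[\rho,2\rho]$ be closed intervals at mutual distance at least $\eta$, and let $t_1,\dots,t_r\in[3\rho,1-3\rho]$. There is a program of size $B=\eta^{-c}$, with $c\ge1$, such that:*

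- *every execution starting in $[\rho,2\rho]$ stays in $[-B,B]$ and ends in $[\rho/2,1-2\rho]$;*
- *every execution starting in $E_j$ ends within $\eta$ of $t_j$.*

*Proof.* Number the intervals from left to right, and note that $r\le1/(3\eta)$. Stage $j$ will collapse $E_j$ and send it to its target, while barely moving the other groups.

Put $b_j=\max E_j+\eta/4$. For $t\in[0,1]$ define

$$F_j(t)=b_j+u+\frac{(t_j-b_j)\eta^4}{u+\eta^4},\qquad u=\max(t-b_j,0).$$

Since $\eta/2\le t_j-b_j\le1$, Lemma 4 computes $F_j$ with accuracy $\eta^3$ and size $\eta^{-c}$. Concatenate these programs for $j=1,\dots,r$. We have $F_j(t)\ge t$, and

$$\begin{aligned}F_j(t)&=t_j&&\text{if }t\le b_j,\\ F_j(t)&\le t_j+\eta/2&&\text{if }t\le b_j+\eta/2,\\ F_j(t)&\le t+2\eta^3&&\text{if }t\ge b_j+\eta/2.\end{aligned}$$

By induction, the value after $l$ stages lies in $[\rho-l\eta^3,\ 1-3\rho+\eta/2+3l\eta^3]$. As $3r\eta^3\le\eta^2$, this proves the first claim.

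Now start in $E_j$. At each stage $l<j$ the value is at least $\max E_l+\eta-\eta^2\ge b_l+\eta/2$, so it moves by at most $3\eta^3$. It thus enters stage $j$ below $b_j$, and leaves within $\eta^3$ of $t_j$. At each stage $l>j$ it is at least $3\rho-\eta^2\ge b_l+\eta/2$, and again moves by at most $3\eta^3$. It ends within $\eta^2$ of $t_j$. ∎

### D. Steering of opinions

**Theorem 1.** *Let $\beta\in(1/2,1]$, $L\ge1$ and $0<\varepsilon<1/2$. Let $I_1,\dots,I_r\subset[\varepsilon,1-\varepsilon]$ be closed intervals, possibly points, whose images under $P$ are at mutual distance at least $\varepsilon$. Let $z_1,\dots,z_r\in[-a,1]$.*

*There is an admissible word, starting with $+1$ and of length $T\le C(\beta,L)\,\varepsilon^{-c}$, with the following property. For every $N$, every graph and every $\theta(0)\in[\varepsilon,1-\varepsilon]^N$:*

1. *$\theta_i(k)>0$ for all $i$ and all $k<T$;*
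2. *$|\theta_i(T)-z_j|\le\varepsilon$ whenever $\theta_i(0)\in I_j$.*

*Proof.* Decreasing $\varepsilon$ weakens the hypotheses and strengthens properties 1 and 2, so we may assume that $\varepsilon$ is small. Set $\rho=\varepsilon^2$ and $\eta=\varepsilon^7$. Take $B$ from Proposition 2, noting that it depends only on $\eta$. Take $\delta$ and $H$ from Lemma 3.

The map $\Gamma(t)=M(\Psi^{-1}(\Psi(0)t^2))$ is Lipschitz from $[0,1]$ onto $[-a,1]$. For $t>0$ it equals $M(Y^{-1}(t^{-2}))$. Choose $t_j\in[3\rho,1-3\rho]$ with $|\Gamma(t_j)-z_j|=O(\rho)$.

*Step 1: compression.* On $K=[\varepsilon,1-\varepsilon]$ we have $1-P\ge\varepsilon^2/2$. Hence $Y(P(K))\subset[y_*,O(\varepsilon^{-2})]$. The sets $Y(P(I_j))$ are at mutual distance $\gtrsim\varepsilon$.

Apply the signal $+1$ for $\lceil\delta^{-2}\rceil$ steps. By Lemma 1(a), the image of $K$ in the coordinate $y$ lies in an interval of length $\varepsilon^{-3}$ whose left endpoint is $\asymp\delta^{-2}$. This interval is a $\delta$-window. The images of the $I_j$ are still at mutual distance $\gtrsim\varepsilon$.

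Transport this window to $H([4\rho/3,5\rho/3])$. In the variable $t=H^{-1}(y)$, the image of $K$ now lies in $[\rho,2\rho]$. The images $E_j$ of the $I_j$ are closed intervals. Since $\delta\le\varepsilon^{28}$, their mutual distances are $\gtrsim\varepsilon^6$, hence at least $\eta$.

*Step 2: sorting.* Use Lemma 3 to execute the program of Proposition 2 for these $E_j$ and $t_j$. The resulting word is silent on the whole image of $K$. Afterwards this image has $t\in[\rho/2,1-2\rho]$, and $|t-t_j|\le\eta$ on the image of $I_j$.

*Step 3: expansion.* Let $m$ be the least integer with $\mu:=(\kappa\lambda^{-m})^{1/2}\le\delta$. Then $m\ge L$ and $\mu\asymp\delta$. Transport $H([\rho/2,1])$ to $1+\mu[\rho/2,1]$, and apply $Q^L$. By Lemma 1(b), $H(t)$ is sent to $\lambda^m\tilde t^{\,-2}$, where $\tilde t=t+O(\delta)\in(0,1)$.

The block $S^m$ is therefore silent and gives $y=\tilde t^{\,-2}$. One more signal $-1$ gives the opinion $\Gamma(\tilde t)$. On $I_j$ this differs from $z_j$ by $O(\rho+\eta+\delta)\le\varepsilon$.

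The word is admissible, and all but its last letter is silent on $K$. Its length is at most a fixed power of $B$, hence of $1/\varepsilon$. ∎

### E. Reachable opinions and preservation of action

Let $\Omega=[-a,1]^N\cup[-1,a]^N$. This set is a neighborhood of the origin, and it is the whole cube when $\beta=1$.

**Theorem 2.** *Consider (1) with a freely chosen signal.*

1. *Let $\beta>1/2$ and fix any graph. For almost every $\theta(0)$ there is a constant $C$ with the following property. For every $z\in\Omega$ and $0<\varepsilon<1/2$, some signal of length $T\le C\varepsilon^{-c}$ gives $\|\theta(T)-z\|_\infty\le\varepsilon$.*
2. *Let $\beta>1/2$ and $z\in[-1,1]^N\setminus\Omega$. There are a graph and a neighborhood of $z$ that no trajectory starting in $(0,1)^N$ ever enters.*
3. *Let $\beta\in[0,1]$ and fix any graph. All $2^N$ action profiles are reachable from almost every initial state if and only if $\beta>1/2$.*

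*Proof.* 1) Apply the signal $+1$, so that $f_i\ge a$. Positive opinions stay positive. An opinion that is not positive increases by at least $a(1-\theta_i(0)^2)$ per step. So all opinions are positive at some time $k_0$.

Each $f_i(k)$ takes finitely many values. Hence $\theta_i(k_0)=G_i(\theta_i(0))$, where $G_i$ belongs to a fixed countable family of nonconstant polynomials. For $G,\tilde G$ in this family and $i\ne j$, each of the equations

$$G(\theta_i(0))=1,\qquad P(G(\theta_i(0)))=P(\tilde G(\theta_j(0)))$$

defines a null set. Outside their union, Theorem 1 applies to the points $I_i=\{\theta_i(k_0)\}$ for all sufficiently small $\varepsilon$. This covers $[-a,1]^N$. The symmetry $(\theta,s)\mapsto(-\theta,-s)$ covers $[-1,a]^N$.

2) There are $i\neq j$ with $z_i<-a$ and $z_j>a$. Take a graph with $\mathcal N_i=\{j\}$ and $\mathcal N_j=\{i\}$, and let $U=\{\theta:\theta_i<-a,\ \theta_j>a\}$.

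Suppose that $\theta(k+1)\in U$ and $s(k)=1$. Since $f_i(k)\ge a$, we have $\theta_i(k)\le\theta_i(k+1)<-a$. Then $q_i(k)=-1$, so $f_j(k)=a$, and therefore $\theta_j(k)\ge\theta_j(k+1)>a$. Thus $\theta(k)\in U$. The case $s(k)=-1$ is symmetric. So $U$ cannot be entered from outside.

3) For $\beta>1/2$ and a profile $q\in\{-1,1\}^N$, apply 1) with $z=aq$ and $\varepsilon<a/2$. For $\beta\le1/2$, positive opinions give $f_i\ge1-2\beta\ge0$, so $(0,1)^N$ is invariant under every signal. This last fact is a special case of [3, Prop. 3]. ∎

## IV. Analysis of the coupled behavior

We return to the autonomous model (1)–(2). Suppose that $\mathcal V$ splits into nonempty groups $\mathcal A$ and $\mathcal C$ with no edge between them. While $\mathcal A$ plays $1$ and $\mathcal C$ plays $\pm1$, the pollution relaxes at rate $\gamma$ towards $p^\pm$, where

$$p^-=\frac{|\mathcal A|e_{\max}+|\mathcal C|e_{\min}}{1-\gamma},\qquad p^+=\frac{Ne_{\max}}{1-\gamma}.$$

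We assume that $\mathcal C$ is pivotal and that the pollution starts below the threshold:

$$p^-<p(0)<\bar p<p^+.\tag{4}$$

Two agents joined by an edge suffice for $\mathcal C$ when $\bar p$ is close enough to $p^+$. For the values $N=20$, $\gamma=1/2$, $\bar p=15$, $e_{\min}=0$ and $e_{\max}=1$ used in [3], condition (4) can be met whenever $|\mathcal A|\le7$.

**Lemma 5.** *Assume (4), and hold the actions of $\mathcal A$ at $1$. There is $L$ with the following property. Every infinite signal that starts with $+1$, and whose runs are finite and of length at least $L$, is generated by some common initial opinion $\xi(0)\in(-1,0)$ of $\mathcal C$. Along this trajectory, $\xi(k)\ne0$ and $p(k)\ne\bar p$ for all $k$.*

*Proof.* Let the desired signal equal $s_j=(-1)^{j-1}$ on $[k_{j-1},k_j)$, where $k_0=0$.

*Step 1: actions that produce the signal.* Let $d_+$ and $d_-$ be the least positive integers with

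$$p^+-\gamma^{d_+}(p^+-p^-)\ge\bar p,\qquad p^-+\gamma^{d_-}(p^+-p^-)\le\bar p .$$

If $\zeta>0$ is small enough, a pollution level in $(p^-,p^-+\zeta)$ crosses $\bar p$ after exactly $d_+$ steps of action $+1$, without ever being equal to $\bar p$. The symmetric statement holds for $(p^+-\zeta,p^+)$ and $d_-$.

Put $d_j=d_{s_j}$, $k_j'=k_j-d_j$, $k'_0=0$ and $m_j=k_j'-k_{j-1}$. Note that $m_j\ge L-\max(d_+,d_-)$. Prescribe the action $-s_j$ for $\mathcal C$ on $[k'_{j-1},k_j')$.

The pollution stays in $(p^-,p^+)$, and it is below $\bar p$ up to time $k_1'$. For $L$ large, $p(k_j')$ is within $\zeta$ of $p^{-s_j}$. Hence the signal switches exactly at the times $k_j$.

*Step 2: an opinion that produces these actions.* The common opinion $\xi$ of $\mathcal C$, multiplied by its current action, evolves by $P$ when the signal agrees with that action, and by $M$ otherwise. It therefore suffices to find numbers $x_j\in(0,a/2]$ with

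$$P^{d_j}(x_j)=R^{m_{j+1}}(-x_{j+1})\qquad(j\ge1),\tag{5}$$

and to set $\xi(0)=-R^{m_1}(-x_1)$. Indeed, $R^l(-x_j)\in(0,1)$ for all $l\ge1$. So $\xi$ changes sign exactly at the times $k_j'$, where $|\xi(k'_j)|=x_j$.

For $L$ large, $R^{m_{j+1}}([-a/2,0])\subset(P^{d_j}(a/2),1)$, while $P^{d_j}(0)=1$. By the intermediate value theorem, (5) can be solved for $x_j$ given any $x_{j+1}\in[0,a/2]$. Thus every finite set of these equations has a solution. By compactness of $[0,a/2]^{\mathbb N}$, so does the whole system. No $x_j$ vanishes, because the right side of (5) is less than $1$. ∎

**Theorem 3.** *Let $\beta>1/2$, let $\mathcal A$ and $\mathcal C$ have no edge between them, and assume (4). Suppose that the initial opinions of $\mathcal A$ lie in $(0,1)$ and have distinct images under $P$. Then the autonomous model has the following properties.*

1. *For every $z\in[-a,1]^{\mathcal A}$ and $0<\varepsilon<1/2$, there are a time $T\le C\varepsilon^{-c}$ and a nonempty open set of initial opinions of $\mathcal C$ for which $\|\theta_{\mathcal A}(T)-z\|_\infty\le\varepsilon$. The constant $C$ does not depend on $z$ or $\varepsilon$.*
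2. *For some initial opinions of $\mathcal C$, no agent of $\mathcal A$ ever changes its action, and $(\theta_{\mathcal A}(k))_{k\ge0}$ is dense in $[0,1]^{\mathcal A}$.*

*Proof.* Take $L$ from Lemma 5.

1) Take the word of Theorem 1, decreasing $\varepsilon$ if necessary. Extend it to an infinite signal as in Lemma 5, and let $\xi(0)$ generate this signal. Under the word, $\mathcal A$ plays $1$ before time $T$. By induction on $k$, the autonomous model therefore produces the same signal for $k<T$.

No opinion vanishes and $p\neq\bar p$ before time $T$. So a small change in the initial opinions of $\mathcal C$ leaves this signal unchanged, and hence also $\theta_{\mathcal A}(T)$.

2) Let $\mathcal O$ be the set of vectors in $(0,1)^{\mathcal A}$ whose coordinates have distinct images under $P$. It is open and dense. Enumerate a countable base of nonempty open subsets of $\mathcal O$.

By Theorem 1, a silent admissible word leads from any point of $\mathcal O$ into any of these sets. The words constructed there start with $+1$ and end with $-1$. Concatenate them so as to visit each set in turn, and apply Lemma 5. ∎

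So, at every $\beta>1/2$ and for suitable thresholds, all but two agents can keep their action forever while their opinions come arbitrarily close to every positive configuration.

## V. Examples

### A. Random initial opinions

Let the $\theta_i(0)$ be independent and uniform on $(0,1)$, and take $\varepsilon=N^{-6}$. The critical points of $P$ are nondegenerate. So, for $i\ne j$, the event $|P(\theta_i(0))-P(\theta_j(0))|<\varepsilon$ has probability $O(\sqrt\varepsilon)$. By a union bound, Theorem 1 applies to the points $I_i=\{\theta_i(0)\}$ with probability $1-O(1/N)$. On this event, and for $N$ large, every action profile can be produced on every graph within $O(N^c)$ steps.

Conversely, there are only $2^N-1$ signals of length less than $N$. From any initial state, some profile therefore needs at least $N$ steps. The worst-case steering time thus lies between $N$ and $O(N^c)$.

### B. Large populations

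Let $h:(2/3,1)\to[-a,1]$ be measurable, and let $0<\varepsilon<1/2$. Outside a set of measure at most $\varepsilon$, $h$ is within $\varepsilon/2$ of a function that is constant on each of finitely many disjoint closed intervals. Since $P$ is injective on $(2/3,1)$, Theorem 1 applies to these intervals with a smaller value of $\varepsilon$.

We obtain one signal, independent of the graph and of $N$. If all initial opinions lie in $[\varepsilon,1-\varepsilon]$, then every agent that starts in $(2/3,1)$ outside the exceptional set ends within $\varepsilon$ of $h(\theta_i(0))$.

### C. Periodic signals

Take disjoint closed intervals $I_1,\dots,I_r\subset(2/3,1)$ of positive length, and any map $\pi$ of $\{1,\dots,r\}$ into itself. Use Theorem 1 to send each $I_j$ into $I_{\pi(j)}$, and repeat the word with period $T$. If all agents start in $\bigcup_jI_j$, no action ever changes. An agent that starts in $I_j$ is in $I_{\pi^n(j)}$ at time $nT$.

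When $\pi$ is a cycle of length $r\ge2$, the opinions do not converge to a $T$-periodic sequence. The stationary signal assumed in [3, Prop. 1 and Cor. 1] therefore cannot be replaced by a periodic one.

## VI. Conclusion

In the model of [3], a free signal cannot break a unanimous action when $\beta\le1/2$. When $\beta>1/2$, it can produce every action profile from almost every initial state, and $\Omega$ is exactly the set of opinion vectors it can approach on every graph. A pivotal, disconnected group can generate such signals within the autonomous model, for agents with generic positive opinions.

The construction uses noise-free updates and a known value of $\beta$ shared by all agents. We have not optimized the exponent $c$. Its best value remains open, as does the extension of Theorem 3 to connected graphs.

## References

[1] A. C. R. Martins, "Continuous opinions and discrete actions in opinion dynamics problems," *Int. J. Mod. Phys. C*, vol. 19, no. 4, 2008.

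[2] N. R. Chowdhury, I.-C. Morărescu, S. Martin and S. Srikant, "Continuous opinions and discrete actions in social networks: a multi-agent system approach," *Proc. IEEE CDC*, 2016.

[3] A. Couthures, T. Mongaillard, V. S. Varma, S. Lasaulce and I.-C. Morărescu, "Analysis of a continuous opinion and discrete action dynamics model coupled with an external dynamics," arXiv:2403.09473, 2024.

[4] A. Couthures, A. Bizyaeva, V. S. Varma, A. Franci and I.-C. Morărescu, "Bifurcation analysis of an opinion dynamics model coupled with an environmental dynamics," arXiv:2504.03419, 2025.

[5] H. Munif, A. Couthures, V. S. Varma, S. Lasaulce and I.-C. Morărescu, "Robust action clusters and cascades in opinion dynamics with heterogeneous action thresholds," arXiv:2611.21446, 2026.

[6] R. Raineri, M. Ye and L. Zino, "On a closed-loop controller for the coevolutionary model of actions and opinions via broadcasting information," arXiv:2609.22986, 2026.

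[7] A. Agrachev and A. Sarychev, "Control in the spaces of ensembles of points," arXiv:1907.00905, 2019.

[8] V. Jarník and V. Knichal, "Sur l'approximation des fonctions continues par les superpositions de deux fonctions," *Fund. Math.*, vol. 24, 1935.

[9] Y. Cai, "Vocabulary for universal approximation: a linguistic perspective of mapping compositions," *Proc. ICML*, 2024, arXiv:2305.12205.

[10] I. Nakai, "Separatrices for non solvable dynamics on $(\mathbb C,0)$," *Ann. Inst. Fourier*, vol. 44, 1994.

[11] P. Kidger and T. Lyons, "Universal approximation with deep narrow networks," *Proc. COLT*, 2020.

[12] J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, 2006.
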